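# A semidefinite bound of fixed order is exact for concave binary quadratic programming problems of rank three

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral lower bounds for binary quadratic programming minimize a negative semidefinite form of low rank by enumerating the vertices of a zonotope. This paper shows that, up to rank three, one convex relaxation can replace the enumeration. There is an absolute constant $r_0$ such that the Lasserre relaxation of order $r_0$ is exact for every negative semidefinite matrix of rank at most three, whatever the number of variables and the size of the entries. On an arbitrary matrix, this semidefinite program of polynomial size therefore dominates every bound obtained by splitting off a concave part of rank at most three and dualizing the tail. An example shows that no fixed order suffices at rank four. The constant $r_0$ is very large and is not computed.

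**Keywords** Quadratic integer programming · Lower bound · Spectral decomposition · Semidefinite programming · Sum of squares

## 1 Introduction

We study lower bounds for the problem

$$
\gamma(Q)=\min\{x^TQx : x\in\{-1,1\}^n\}, \tag{QIP}
$$

where $Q$ is a real symmetric matrix. The problem is NP-hard, and two families of bounds for it have been developed side by side.

The first family is spectral. If $Q\preceq0$ has fixed rank, (QIP) can be solved in polynomial time by enumerating the vertices of a zonotope [1,9], although it is W[1]-hard with the rank as parameter [6,7]. For a general $Q$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, write $Q=P_k+\lambda_{k+1}I+R_k$, where $P_k\preceq0$ is the part of $Q-\lambda_{k+1}I$ on the first $k$ eigenvectors. Halikias et al. [13] obtained the bound $\gamma_k=\gamma(P_k)+n\lambda_{k+1}$. Lu, Wang and Xing [18] improved it to $\gamma_k+d_k$, where $d_k$ is the Lagrangian bound for the tail $R_k$. Ben-Ameur and Neto [4] gave related bounds.

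The second family is the Lasserre hierarchy [16]. Let $\Sigma_r$ be the cone of functions on $\{-1,1\}^n$ that are sums of squares of polynomials of degree at most $r$, and put

$$
\beta_r(Q)=\max\{t : x^TQx-t\in\Sigma_r\}.
$$

This is a semidefinite program of size $n^{O(r)}$, and $\beta_1$ is the Lagrangian bound.

It is natural to ask whether the enumeration achieves something that no fixed order of the hierarchy can. The known results leave this open. For general matrices, order $\lceil n/2\rceil$ is needed for exactness [17] and is sufficient [8]. The exactness theorem of Barahona and Mahjoub [2] requires a sparsity pattern, whereas matrices of low rank are usually dense. The spectral analyses of Barak, Raghavendra and Steurer [3] and of Guruswami and Sinop [12] give approximations, with an order that grows as the error decreases. To our knowledge, no order independent of $n$ was known to be exact at rank three.

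We prove that there is an absolute constant $r_0$ with

$$
\beta_{r_0}(Q)=\gamma(Q)\qquad\text{whenever } Q\preceq0 \text{ and } \operatorname{rank}Q\le3 .
$$

No genericity, uniqueness or bound on the entries is assumed. It follows that $\beta_{r_0}(Q)\ge\gamma_k+d_k$ for every $Q$ and every $k\le3$. The theorem concerns the strength of the relaxation and does not give a faster algorithm.

The proof locates $x$ among the nearly optimal directions on the sphere, at finer and finer scales. Remembering the whole search would make the degree grow with the number of scales, so only the last few steps are kept. This causes an error at every scale. Because the sphere is two-dimensional, a square function inequality bounds the sum of these errors by the slack that the search produces.

Several ingredients come from elsewhere. Reading certificates as query procedures follows [15]. The use of error terms that vanish at the minimizers is in the spirit of [5]. The sectors in Sect. 4 go back to Yao [19], and the dyadic estimates there are of a standard kind [10].

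Section 2 contains basic facts. A local decomposition of the objective is given in Sect. 3 and the square function estimate in Sect. 4. Section 5 proves the main theorem and derives the lower bounds. Section 6 gives an example of rank four.

## 2 Sums of squares and good directions

For functions on $\{-1,1\}^n$, we write $f\succeq g$ if $f-g\in\Sigma_r$ for an $r$ that is independent of $n$ and $Q$. Two integers $m$ and $L$ will be fixed at the end, and $r$ may depend on them. The letters $C,K,\kappa$ denote positive absolute constants that do **not** depend on $m$ or $L$.

The cone $\Sigma_r$ is closed. Any number of inequalities with a common $r$ may be added, and boundedly many may be multiplied. We use the following standard rules.

- Nonnegative affine functions, and positive semidefinite quadratic forms in affine functions, are $\succeq0$.
- If $0\preceq f_i\preceq1$ for boundedly many $i$, then $0\preceq1-\prod f_i\preceq\sum(1-f_i)$.
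- If $\pm f\preceq f'$ and $\pm g\preceq g'$, then $\pm fg\preceq f'g'$.
- If $\alpha\preceq f\preceq\beta$ and a fixed univariate polynomial $q$ is nonnegative on $[\alpha,\beta]$, then $q(f)\succeq0$. This is the Markov–Lukács theorem.

**Lemma 1** *Let $l_1,\dots,l_s$ be affine functions with $|l_i|\le1$ on $[-1,1]^n$, and let $q$ be a polynomial with $q(l(x))\ge0$ on $[-1,1]^n$. For $\eta>0$ we have $q(l(x))+\eta\in\Sigma_r$, where $r$ depends only on $\eta$, $s$, and bounds on the degree and coefficients of $q$.*

*Proof* Handelman's theorem [14] states that a polynomial positive on a full-dimensional polytope is a nonnegative combination of products of the affine functions defining its facets.

The set $Z=l([-1,1]^n)$ is a convex subset of $[-1,1]^s$. By compactness, we can choose a polynomial $q'$ and a polytope $Z'\supseteq Z$, from finite lists depending only on the stated quantities, with two properties. The coefficients of $q-q'$ have absolute sum at most $\eta/4$, and $q'\ge-\eta/2$ on $Z'$.

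Handelman's theorem then represents $q'+3\eta/4$ with bounded degree, and the facet functions become nonnegative affine functions of $x$. Finally $q-q'+\eta/4\succeq0$, since every monomial in the $l_i$ lies between $-1$ and $1$ in the order $\preceq$. □

Let $Q\preceq0$ be nonzero and of rank at most three. After scaling and deleting zero rows, we may assume that $\gamma(Q)=-1$ and

$$
x^TQx=-|y(x)|^2,\qquad y(x)=\sum_i x_iv_i,\qquad 0\ne v_i\in\mathbb R^3 .
$$

The function $F=1-|y|^2$ is nonnegative on $[-1,1]^n$. Our aim is to show that $F\succeq0$.

The *weight* of an index set is the sum of its $|v_i|$. Put $\hat v_i=v_i/|v_i|$. For a unit vector $u$, let $t_i(u)\in\{-1,1\}$ be the sign of $v_i^Tu$, and define

$$
\delta_i(u)=|\hat v_i^Tu|,\qquad z_i^u=\frac{1-t_i(u)x_i}{2},\qquad h(u)=\sum_i|v_i^Tu|\le1 .
$$

For all $x\in[-1,1]^n$,

$$
F(x)+|y(x)-u|^2=2-2u^Ty(x)=2(1-h(u))+4\sum_i|v_i|\delta_i(u)z_i^u . \tag{1}
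$$

Disagreement of $x$ with $t(u)$ is measured by

$$
e(u;\alpha,\beta)=\sum_{\alpha<\delta_i(u)\le\beta}|v_i|z_i^u .
$$

Note that

$$
e(u;\alpha,\beta)\preceq e(u';\alpha/2,\beta+\alpha/2)\qquad\text{if } |u-u'|\le\alpha/2. \tag{2}
$$

Call $u$ *$\tau$-good* if $2(1-h(u))\le\tau^2$. Put $\Lambda=10^3$.

**Lemma 2** *Let $u$ be $\tau$-good.*

(a) *$|y(t(u))-u|\le\tau$.*

(b) *The set $\{i:\delta_i(u)\le\tau\}$ has weight at most $40\tau$.*

(c) *Let $u'$ also be $\tau$-good, with $D=|u-u'|\ge\Lambda\tau$. The set $S$ of indices with $t_i(u)\ne t_i(u')$ and $\delta_i(u),\delta_i(u')>2\tau$ has weight at least $D/4$.*

*Proof* Part (a) follows from (1).

Let $B$ be the set in (b) and $W$ its weight. Apply (1) to the two points that equal $\pm\sigma$ on $B$ and $t(u)$ elsewhere. This gives $|\sum_B\sigma_iv_i|^2\le\tau^2+4\tau W$ for all signs $\sigma$. Considering the three coordinates separately, some $\sigma$ has $|\sum_B\sigma_iv_i|\ge W/3$. Hence $W\le40\tau$.

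By (a), the indices with $t_i(u)\ne t_i(u')$ have weight at least $D/2-\tau$. By (b), the two margin conditions remove weight at most $160\tau$. This proves (c). □

In the situation of (c), define the affine function

$$
p^\tau_{uu'}=\sum_{i\in S}|v_i|z_i^{u'}\Big/\sum_{i\in S}|v_i| .
$$

It takes values in $[0,1]$, and $1-p^\tau_{uu'}=p^\tau_{u'u}$. Every $i\in S$ has $\delta_i(u),\delta_i(u')\le D$.

## 3 Local decomposition

Fix $R=10^{12}$, $N=10^{13}$ and $\rho_j=3N^{-j}$ for $j\in\mathbb Z$. For each $j$, choose a maximal $\rho_j$-separated set of $\rho_j$-good directions, and order it. Its elements are the *nodes of level $j$*. For such a node $a$ we write $u_a$ for the direction, $\rho_a=\rho_j$ and $z_i^a=z_i^{u_a}$.

Every $\rho_j$-good direction is within $\rho_j$ of a node of level $j$. Each level $j\le0$ has exactly one node. By Lemma 2(a), every level has at most $C2^n$ nodes.

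Write $a\to b$, and call $b$ a *child* of $a$, if $b$ is one level deeper and $|u_b-u_a|\le2\Lambda\rho_a$. A node has boundedly many parents and children. All descendants of $a$ lie within $3\Lambda\rho_a$ of $u_a$.

The subproblem at $a$ keeps only the variables in

$$
I_a=\{i:\delta_i(u_a)\le N\rho_a\}.
$$

Let $x^a$ agree with $x$ on $I_a$ and with $t(u_a)$ elsewhere, and put $G_a=F(x^a)$. If $a\to b$, then $I_b\subseteq I_a$ and $t_i(u_b)=t_i(u_a)$ for $i\notin I_a$. By (1) and Lemma 2,

$$
G_a=l_a-|y(x^a)-u_a|^2,\qquad 0\le l_a\le C\rho_a^2,\qquad |y(x^a)-u_a|\le C\rho_a, \tag{3}
$$

with $l_a$ affine. In particular $\pm G_a\preceq C\rho_a^2$.

The following terms will describe the errors. A node $c$ *controls* $f$ at scale $\rho$ if

$$
f\preceq K\rho^{-1}e(u_c;\rho/K,K\rho).
$$

A function with $0\preceq f\preceq K$ is a *conflict* on a ball, at scale $\rho$, if every node $c$ in the ball with $\rho_c\le\rho/K$ controls $f$ at that scale. Changing $\rho$ by a bounded factor only changes $K$. A product of bounded factors $\succeq0$ is controlled as soon as one factor is.

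To test whether $x$ is located at $a$, define

$$
e_a=\frac{e(u_a;2\rho_a,N^2\rho_a/2)}{20N^2\rho_a},\qquad
\varepsilon_a=1-(1-e_a)\prod_{a'}p^{\rho_a}_{u_au_{a'}} .
$$

The product is over the nodes $a'$ of the same level with $\Lambda\rho_a\le|u_a-u_{a'}|\le N^2\rho_a/2$.

**Lemma 3** *We have $0\preceq e_a\preceq\varepsilon_a\preceq1$ and $\varepsilon_a\preceq Ce_a$. These inequalities also hold pointwise on $[-1,1]^n$. For a node $c$ with $\rho_c\le\rho_a$, the following hold at scale $\rho_a$.*

(a) *If $|u_c-u_a|\le\rho_a$, then $c$ controls $\varepsilon_a$.*

(b) *If $(\Lambda+1)\rho_a<|u_c-u_a|\le N^2\rho_a/4$, then $c$ controls $1-\varepsilon_a$.*

*Proof* Lemma 2 gives $0\le e_a\le1$ and $1-p^{\rho_a}_{u_au_{a'}}\le Ce_a$. The first assertions follow, and (a) follows from (2).

For (b), take a node $a'$ of the level of $a$ within $\rho_a$ of $u_c$. Then $1-\varepsilon_a\preceq p^{\rho_a}_{u_au_{a'}}\preceq Ce_{a'}$, and (a) applies to $a'$. □

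We next sharpen the test. Put $\theta=N^{-3}$ and $\eta=4/(\theta^2m)$. Let $\phi(s)$ be the probability that a binomial variable with parameters $m,s$ is at most $\theta m$. Define polynomials $\phi^\flat,\phi^\sharp$ by

$$
\phi(s)=(1-s)\phi^\flat(s),\qquad 1-\phi(s)=s\,\phi^\sharp(s).
$$

By the inequalities of Markov and Chebyshev, both lie in $[0,1/\theta]$ on $[0,1]$, and

$$
\phi^\flat\le\eta\ \text{ on }[2\theta,1],\qquad \phi^\sharp\le\eta\ \text{ on }[0,\theta/2]. \tag{4}
$$

Put $\phi_a=\phi(\varepsilon_a)$. Lemma 3(a) then applies to $1-\phi_a$, and Lemma 3(b) to $\phi_a$, with constants independent of $m$.

With $b,b'$ running over the children of $a$, define

$$
P_{ab}=\phi_b\prod_{b'<b}(1-\phi_{b'}),\qquad \Delta_a=\prod_b(1-\phi_b).
$$

Thus $\Delta_a+\sum_bP_{ab}=1$. One may view $P_{ab}$ as the probability of moving to $b$, and $\Delta_a$ as the probability of stopping. The *slack* at $a$ is

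$$
\sigma_a=\Delta_a+\sum_bP_{ab}s_{ab},\qquad s_{ab}=\rho_a^{-1}\sum_{i\in I_a\setminus I_b}|v_i|z_i^b .
$$

**Lemma 4** *There is $\kappa>0$ such that every node $a$ of nonnegative level satisfies*

$$
\phi_a\Big(G_a-\sum_bP_{ab}G_b-\kappa\rho_a^2\sigma_a\Big)\succeq-C\eta\rho_a^2\,\Gamma_a,
$$

*where*

$$
\Gamma_a=(1-\varepsilon_a)\Big(\prod_b\varepsilon_b+\sum_b(1-\varepsilon_b)s_{ab}\Big)
$$

*is a conflict at scale $\rho_a$ on the ball of radius $N^2\rho_a/4$ about $u_a$.*

*Proof* Write $\rho=\rho_a$ and $y=y(x^a)$. We treat the two parts of

$$
G_a-\sum_bP_{ab}G_b=\Delta_aG_a+\sum_bP_{ab}(G_a-G_b)
$$

separately. Pointwise statements refer to $x\in[-1,1]^n$.

*Stopping.* Suppose that $\varepsilon_a\le2\theta$ and $G_a\le\kappa\rho^2$. Lemma 2 gives $|y-u_a|\le200\rho$. Put $u=y/|y|$, so that $2-2u^Ty\le2\kappa\rho^2$.

For small $\kappa$, identity (1) shows that $u$ is $(\rho/N)$-good. Hence $u$ is within $\rho/N$ of a child $b$. The indices occurring in $e_b$ lie in $I_a$ and have $\delta_i(u)>\rho/N$. So (1) also gives $e_b\le C\kappa$, and therefore $\varepsilon_b\le\theta/2$ if $\kappa$ is small enough.

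Since $G_a\ge0$, it follows from (4) that, pointwise,

$$
\phi^\flat(\varepsilon_a)\prod_b\phi^\sharp(\varepsilon_b)\,(G_a-\kappa\rho^2)\ge-C\eta\rho^2 .
$$

By (3) and Lemma 1, this holds with $\succeq$ after enlarging $C$. Multiplying by $(1-\varepsilon_a)\prod_b\varepsilon_b$ gives

$$
\phi_a\Delta_a(G_a-\kappa\rho^2)\succeq-C\eta\rho^2(1-\varepsilon_a)\prod_b\varepsilon_b. \tag{5}
$$

*Moving to $b$.* Write $t_i=t_i(u_b)$. Then $y(x^b)-y=2\sum_{I_a\setminus I_b}z_i^bt_iv_i$, and so

$$
G_a-G_b\succeq4\sum_{i\in I_a\setminus I_b}|v_i|z_i^b\,t_i\hat v_i^Ty .
$$

Suppose that $\varepsilon_a,\varepsilon_b\le2\theta$. Every index of $I_a$ has $\delta_i(u_b)\le2\rho_b$, or occurs in $e_b$, or occurs in $e_a$ with $t_i(u_a)=t_i$. Hence

$$
|y-u_b|\le\rho_b+2\big(80\rho_b+20N^2\rho_be_b+20N^2\rho e_a\big)\le\rho/2 .
$$

For $i\notin I_b$ we have $t_i\hat v_i^Tu_b>\rho$, and thus $t_i\hat v_i^Ty\ge\rho/2$.

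For $i\in I_a$, the bound $|\hat v_i^Ty|\le C\rho$ always holds. Therefore (4) and Lemma 1 give, for $i\in I_a\setminus I_b$,

$$
\phi^\flat(\varepsilon_a)\phi^\flat(\varepsilon_b)\big(t_i\hat v_i^Ty-\rho/2\big)\succeq-C\eta\rho .
$$

Multiply by $4|v_i|z_i^b(1-\varepsilon_a)(1-\varepsilon_b)\prod_{b'<b}(1-\phi_{b'})$ and sum over $i$. We obtain

$$
\phi_aP_{ab}\big(G_a-G_b-2\rho^2s_{ab}\big)\succeq-C\eta\rho^2(1-\varepsilon_a)(1-\varepsilon_b)s_{ab}. \tag{6}
$$

Adding (5) and (6) proves the inequality.

*The error is a conflict.* Let $c$ be a sufficiently deep node in the stated ball. If $|u_c-u_a|>(\Lambda+1)\rho$, then $c$ controls $1-\varepsilon_a$.

Otherwise some child $b$ is within $\rho_b$ of $u_c$, so $c$ controls $\prod_b\varepsilon_b$. Moreover, for each child $b$, either $|u_c-u_b|>(\Lambda+1)\rho_b$ and $c$ controls $1-\varepsilon_b$, or $c$ controls $s_{ab}$ by (2). □

## 4 A square function estimate

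The tests $\phi_a$ are local, so one point $x$ may pass many of them. We now construct filters that limit the total effect over all levels. This is the step that needs rank three, since $\rho_a^2$ is treated as an area on the sphere.

For functions $T_a$, a unit vector $u$ and $s>0$, let $Y(u,s)=\sum\rho_a^2T_a$. The sum is over the nodes of positive level with $|u_a-u|\le s$ and $\rho_a\le s$.

**Lemma 5** *There are functions $0\preceq T_a\preceq1$, equal to $1$ on levels $j\le0$, with the following properties.*

(a) *$1-T_a\preceq C\sum_DD^{-1}e(u_a;D,CD)$, where the sum has at most $C$ terms, each with $6\Lambda\rho_a\le D\le1$.*

(b) *$Y(u,s)\preceq Cs^2$.*

(c) *If $c$ is a node with $\rho_c\le s$ and $D=|u_c-u|\ge Rs/2$, then $Y(u,s)\preceq CD\,e(u_c;D/C,CD)$.*

*Proof* *Step 1: charts.* Put $\tau_0=10^{-5}$, and choose a maximal $\tau_0$-separated set $O$ of $\tau_0$-good directions. Assign each node of positive level to some $o\in O$ within distance $\tau_0$. Define

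$$
U_o=\prod_{o'\in O,\ |o'-o|\ge\Lambda\tau_0}p^{\tau_0}_{oo'} .
$$

Since $O$ has bounded size, we may treat one $o$ at a time.

Project the cap of radius $(\Lambda+1)\tau_0$ about $o$ centrally onto the tangent plane at $o$. The projection stretches distances by a factor between $1$ and $2$. The great circle $v_i^\perp$ becomes a line $H_i$, which we ignore if it is at infinity. For $u$ in the cap, $\delta_i(u)\le\operatorname{dist}(u,H_i)$. Also $\delta_i(u)\ge\operatorname{dist}(u,H_i)/2$ whenever $H_i$ meets the unit disc about $o$. In Steps 2–4, distances are measured in this plane.

*Step 2: the filters.* Put $\epsilon=10^{-3}$ and $\omega=10^{-8}$. Let $w$ run over a fixed finite $\omega$-net of the unit circle. The *$w$-sector* of $a$ consists of the points whose direction from $u_a$ is within $\omega$ of $w$.

Call $H_i$ *transversal* if it has a unit normal $n_i$ with $n_i^Tw\ge\epsilon$. This normal marks its positive side. Let $\zeta_i$ be the indicator that $x_i$ differs from the value of $t_i$ on that side. Let $\mu$ be the sum, over transversal lines, of $|v_i|$ times length on $H_i$. For a half-open dyadic square $W$ of area $|W|$, put

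$$
\bar\zeta_W=|W|^{-1}\sum_{H_i\text{ transversal}}|v_i|\operatorname{length}(H_i\cap W)\,\zeta_i .
$$

Let $D_a=D_{a,w}$ be the least $D\ge R\rho_a/10$ such that the cap contains an $(\epsilon D/2)$-good point $u'$ of the $w$-sector at distance $D$ from $u_a$. Put $D_a=\infty$ if there is no such point.

Suppose that $D=D_a$ is finite. By Lemma 2(c), lines of total weight at least $D/8$ separate $u_a$ from $u'$ and are farther than $\epsilon D$ from both. These lines are transversal.

Consider the dyadic squares with side $\ell\in(\omega D/2,\omega D]$. Boundedly many of them lie within $\ell$ of the points where these lines cross the segment $u_au'$. One of them, $W_a^+$, therefore satisfies $\mu(W_a^+)\ge|W_a^+|/C$. Its points have the form

$$
u_a+\lambda w+\xi,\qquad \epsilon D\le\lambda\le(1-\epsilon)D,\quad |\xi|\le4\omega D .
$$

Let $W_a^-$ be the square of the same size containing $u_a-Dw$. Since $\epsilon^2=100\omega$, every transversal line meeting one of these two squares has the following properties.

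(i) Its distance from $u_a$ is between $\epsilon^2D/2$ and $2D$. The point $u_a$ is on its negative side if it meets $W_a^+$, and on its positive side if it meets $W_a^-$.

(ii) Every point of the $w$-sector at a distance $D_*\ge D$ from $u_a$ is on its positive side, at distance between $\epsilon^2D_*/2$ and $3D_*$ from it.

Define the affine function

$$
p_{a,w}=\frac{|W_a^+|}{\mu(W_a^+)}\big(\bar\zeta_{W_a^+}-\bar\zeta_{W_a^-}\big).
$$

By (i) and Lemma 2(b), there is an absolute constant $B$ such that

$$
0\le1-p_{a,w}\le CD^{-1}e(u_a;\epsilon^2D/5,2D)\le B. \tag{7}
$$

Let $\Psi(p)=p^2\big((p+B)/(1+B)\big)^{k_0}$, where the fixed integer $k_0$ is so large that $\Psi\le1$ on $[-B,1]$. On this interval, $0\le\Psi(p)\le p^2$ and $1-\Psi(p)\le C(1-p)$. Put

$$
T_a=U_o\prod_{w:\,D_{a,w}<\infty}\Psi(p_{a,w}).
$$

Then $0\preceq T_a\preceq1$. Part (a) follows from (7) and from $1-U_o\preceq Ce(u_a;\tau_0,1)$, because both $\epsilon^2D/5$ and $\tau_0$ are at least $6\Lambda\rho_a$.

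*Step 3: packing.* Fix $w$. We claim that the nodes in a disc of radius $D$ with $\rho_a\le D\le D_a$ satisfy

$$
\sum\rho_a^2\le CD^2. \tag{8}
$$

Levels with $\rho_j>D/2$ contain boundedly many of them. For any other level, cover the disc by $CD/\rho_j$ rectangles of width $\rho_j$ and length $D/2$ parallel to $w$.

Two of these nodes in one rectangle cannot be at distance $R\rho_j/10$ or more. Otherwise one would lie in the $w$-sector of the other and force $D_a<D$ for it. So each rectangle contains boundedly many of the nodes, and the level contributes at most $CD\rho_j$. Summing over $j$ proves (8).

*Step 4: orthogonality.* Fix $w$. Let $\mathcal A$ be a set of nodes in a disc of radius $s$, all with $D_a\le s$. Let $\mathcal L$ index the transversal lines meeting one of their squares $W_a^\pm$. We claim that

$$
\sum_{a\in\mathcal A}\rho_a^2\,p_{a,w}^2\preceq Cs\sum_{i\in\mathcal L}|v_i|\zeta_i. \tag{9}
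$$

We may assume that $\mathcal A$ is finite, and we restrict $\mu$ to the lines in $\mathcal L$. Since $\zeta_i^2=\zeta_i$ on the cube, it suffices to prove (9) as an inequality of quadratic forms in real variables $\zeta_i$, with $\zeta_i^2$ on the right.

Let $\mathcal G$ consist of the squares $W_a^\pm$ and their dyadic ancestors of side less than $2s$. Lemma 2(b) gives $\mu(W)\le C|W|$ for every $W\in\mathcal G$.

The dyadic children of members of $\mathcal G$ that are not themselves in $\mathcal G$ partition $\bigcup\mathcal G$. They satisfy the same density bound, with $4C$ in place of $C$. Let $g$ equal $\bar\zeta_W$ on each such child $W$, and $0$ elsewhere. The Lebesgue average $g_W$ of $g$ equals $\bar\zeta_W$ for all $W\in\mathcal G$. By the Cauchy–Schwarz inequality,

$$
\|g\|_2^2\le Cs\sum_{i\in\mathcal L}|v_i|\zeta_i^2. \tag{10}
$$

For $W$ of side $\ell$ and $\xi\in\mathbb Z^2$, write $W[\xi]=W+\ell\xi$. Then

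$$
\sum_{W\text{ dyadic}}|W|\,(g_W-g_{W[\xi]})^2\le C_\xi\|g\|_2^2. \tag{11}
$$

To see this, let $g_j$ be the average of $g$ on squares of side $2^{-j}$, and put $f_i=g_i-g_{i-1}$. The $f_i$ are orthogonal, and $g_j=\sum_{i\le j}f_i$. Since $f_i$ is constant on squares of side $2^{-i}$,

$$
\|f_i-f_i(\cdot+2^{-j}\xi)\|_2\le C_\xi2^{(i-j)/2}\|f_i\|_2\qquad(i\le j).
$$

The squares of side $2^{-j}$ contribute $\|g_j-g_j(\cdot+2^{-j}\xi)\|_2^2$ to the left side of (11). Young's convolution inequality now gives (11).

We have $W_a^-=W_a^+[\xi]$ with $|\xi|\le C$. By (8), the nodes with a given $W_a^+=W$ have $\sum\rho_a^2\le C|W|$. Thus (10) and (11) imply (9).

*Step 5: conclusion.* For (b), fix any $w$. Use (8) for the nodes with $D_a>s$, and use (9) with $T_a\preceq p_{a,w}^2$ for the others. The set $\mathcal L$ has weight at most $Cs$ by Lemma 2(b). This argument does not use the factor $U_o$.

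For (c), suppose first that $u_c$ lies in the cap about $o$. Group the nodes according to a $w$ whose sector contains $u_c$. The planar distance $D_*$ from $u_a$ to $u_c$ lies between $D/2$ and $4D$. The point $u_c$ is admissible in the definition of $D_a$, so $D_a\le D_*$. By (ii), every $i\in\mathcal L$ has $\zeta_i=z_i^c$ and $D/C<\delta_i(u_c)\le CD$. Now (9), with $4D$ in place of $s$, gives (c).

If $u_c$ lies outside the cap, then $\tau_0\le D\le2$. The direction $u_c$ is $\tau_0$-good, so it is within $\tau_0$ of some $o'\in O$ with $|o'-o|\ge\Lambda\tau_0$. Hence $U_o\preceq Ce(u_c;\tau_0,1)$. Multiply this by the bound (b), obtained without the factor $U_o$. □

## 5 Exactness and improved lower bounds

We now define weights that remember only the last $L$ steps. Let

$$
\chi_a=\phi_a\prod_{a'}(1-\phi_{a'}),\qquad \Omega_a=T_a\chi_a,
$$

where $a'$ runs over the earlier nodes of the same level within $4\Lambda\rho_a$ of $u_a$. For a path $\pi$ of successive children, let $P_\pi$ be the product of the $P_{ab}$ along it. Put

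$$
\Theta_c=\sum_{\pi}\Omega_{b}P_\pi ,
$$

where $\pi$ runs over the paths of length $L$ ending at $c$, and $b$ is the first node of $\pi$. These functions are $\succeq0$, have bounded degree, and equal $1$ on levels $j\le0$.

The effect of forgetting one step is given by the identity

$$
\begin{aligned}
\Omega_b-\sum_{a\to b}\Omega_aP_{ab}
={}&T_b\chi_b\Big(1-\sum_{a\to b}\chi_a\Big)\\
&+\sum_{a\to b}\chi_a\big[T_b\chi_b(1-T_a)-T_a\chi_b(1-T_b)+T_a(\chi_b-P_{ab})\big].
\end{aligned}
$$

The parents of $b$ are mutually within $4\Lambda\rho_a$. Therefore

$$
0\preceq1-\sum_{a\to b}\chi_a\preceq\prod_{a\to b}(1-\phi_a)+C\sum_{a'}\phi_{a'}, \tag{12}
$$

where $a'$ runs over the nodes of that level within $6\Lambda\rho_a$ of $u_b$ that are not parents of $b$.

Similarly, $\pm(\chi_b-P_{ab})\preceq\phi_b\sum_{b'}\phi_{b'}$. Here $b'$ runs over the nodes of the level of $b$ that satisfy exactly one of the conditions $a\to b'$ and $|u_{b'}-u_b|\le4\Lambda\rho_b$. It follows that $\pm(\Omega_b-\sum_{a\to b}\Omega_aP_{ab})\preceq E_b$, where

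$$
\begin{aligned}
E_b={}&T_b\phi_b\Big(1-\sum_{a\to b}\chi_a\Big)\\
&+\sum_{a\to b}\Big[T_b\phi_b(1-T_a)+T_a\phi_b(1-T_b)+T_a\phi_a\phi_b\sum_{b'}\phi_{b'}\Big].
\end{aligned} \tag{13}
$$

Define $E'_c=\sum_\pi E_bP_\pi$, over the same paths as in $\Theta_c$. Then

$$
\pm\Big(\Theta_c-\sum_{b\to c}\Theta_bP_{bc}\Big)\preceq E'_c. \tag{14}
$$

Let $\mathbb E$ be any linear functional that is nonnegative on $\Sigma_{r_0}$, where $r_0$ exceeds all the degree bounds in this proof. Define the total slack and the total error by

$$
\mathcal S=\sum_a\rho_a^2\,\mathbb E[\Theta_a\sigma_a],\qquad \mathcal R=\sum_a\rho_a^2\,\mathbb E[E'_a].
$$

All terms are nonnegative, and those of negative level vanish. Both sums converge, because each level has at most $C2^n$ nodes. The $P_\pi$ over the paths of length $L$ from a given node have sum $\preceq1$, so

$$
\mathcal R\le N^{-2L}\sum_b\rho_b^2\,\mathbb E[E_b]. \tag{15}
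$$

The next three lemmas bound the sum in (15). The first shows that the slack pays for conflicts near the current node.

**Lemma 6** *For each node $a$ of level at least $-1$, let $f_a$ be a conflict at scale $\rho_a$ on the ball of radius $3\Lambda\rho_a$ about $u_a$, with a common constant $K$. Then*

$$
\sum_a\rho_a^2\,\mathbb E[\Theta_af_a]\le C(\mathcal S+\mathcal R).
$$

*Proof* Choose a constant $k$ with $N^{k-1}\ge2K$. Apply (14) for $k$ levels above $a$, and apply $1=\Delta_b+\sum_cP_{bc}$ for $k$ levels below $a$. This gives

$$
\Theta_af_a\preceq\sum_\pi\Theta_{a_{-k}}P_\pi f_a+C\sum_b(\Theta_b\Delta_b+E'_b).
$$

Here $\pi=(a_{-k},\dots,a_k)$ runs over the paths with $a_0=a$. The node $b$ runs over $a$ and its ancestors and descendants within $k$ levels.

The node $c=a_k$ controls $f_a$. Every index in $e(u_c;\rho_a/K,K\rho_a)$ belongs to $I_{a_{-k}}\setminus I_c$. It therefore belongs to $I_{a_t}\setminus I_{a_{t+1}}$ for some $t$, and its sign at $a_{t+1}$ equals its sign at $c$. Hence $f_a\preceq C\sum_ts_{a_ta_{t+1}}$. By (14) again,

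$$
\Theta_{a_{-k}}P_\pi s_{a_ta_{t+1}}\preceq\Theta_{a_t}P_{a_ta_{t+1}}s_{a_ta_{t+1}}+C\sum_bE'_b .
$$

Each node occurs for boundedly many $a$ and $\pi$, at scales comparable to $\rho_a$. Summing proves the lemma. □

With the filters, the same bound holds without the weight $\Theta_a$.

**Lemma 7** *For each node $g$ of nonnegative level, let $J_g\ge0$ be at most that level. Let $f_g$ be a conflict at scale $\rho_{J_g}$ on the ball of radius $2R\rho_{J_g}$ about $u_g$, with a common constant $K$. Then*

$$
\sum_g\rho_g^2\,\mathbb E[T_gf_g]\le C(\mathcal S+\mathcal R).
$$

*Proof* Call a node $b$ *near* $g$ if $|u_b-u_g|\le R\rho_b$. Let $\Theta^j(g)$ be the sum of $\Theta_b$ over the nodes of level $j$ near $g$. Then $\Theta^0(g)=1$. By (14),

$$
\Theta^j(g)\preceq\Theta^{j+1}(g)+\sum_{b}\Theta_b\Delta_b+\sum_cE'_c+\sum_{c\text{ not near }g}\Theta_c. \tag{16}
$$

Here $b$ runs over the nodes of level $j$ near $g$, and $c$ over the nodes of level $j+1$ within $2R\rho_j$ of $u_g$.

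Sum (16) over $0\le j<J_g$, multiply by $\rho_g^2T_gf_g$, and sum over $g$. In the three sums on the right of (16), use $f_g\preceq K$.

For fixed $b$ or $c$, Lemma 5(b) bounds the sum of $\rho_g^2T_g$ by $C\rho_j^2$. So the terms $\Theta_b\Delta_b$ and $E'_c$ contribute at most $C(\mathcal S+\mathcal R)$.

For the last sum, fix $c$. Cover the relevant nodes $g$ by boundedly many balls of radius $\rho_c$ centred at such nodes. Each centre $u$ has $R\rho_c<|u-u_c|\le C\rho_c$. By Lemma 5(b,c), the function $\rho_c^{-2}Y(u,\rho_c)$ is a conflict at scale $\rho_c$ on the ball of radius $3\Lambda\rho_c$ about $u_c$. Lemma 6 bounds this contribution.

It remains to bound $\sum_g\rho_g^2\,\mathbb E[\Theta^{J_g}(g)T_gf_g]$. For a node $b$ of level $J$, put

$$
f'_b=\rho_b^{-2}\sum\rho_g^2T_gf_g,
$$

summed over those $g$ with $J_g=J$ to which $b$ is near. By the hypothesis and Lemma 5(b), $f'_b$ is a conflict at scale $\rho_b$ on the ball of radius $3\Lambda\rho_b$ about $u_b$. Lemma 6 applies once more. □

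**Lemma 8** $\sum_b\rho_b^2\,\mathbb E[E_b]\le C(\mathcal S+\mathcal R)$.

*Proof* Let $b$ have level $j+1\ge1$. Each term of (13) has the form $T_gf$, where $g$ is $b$ or a parent $a$ of $b$. Each node carries boundedly many terms, so it suffices to verify the hypothesis of Lemma 7 for each kind of term.

Unless stated otherwise, we take $J_g=j$. Let $c$ be a sufficiently deep node within $2R\rho_j$ of $u_g$. Since $2R+7\Lambda\le N/4$, the upper distance limit in Lemma 3(b) holds for all the tests involved. If $|u_c-u_b|>(\Lambda+1)\rho_b$, then $c$ controls the common factor $\phi_b$. So assume that

$$
|u_c-u_b|\le(\Lambda+1)\rho_b. \tag{17}
$$

*First term.* Some parent $a$ of $b$ is within $\rho_j$ of $u_c$, so $c$ controls the product in (12). Every $a'$ in (12) is farther than $(\Lambda+1)\rho_j$ from $u_c$, so $c$ controls $\phi_{a'}$.

*Last term.* Suppose that $|u_c-u_a|\le(\Lambda+1)\rho_j$ and $|u_c-u_{b'}|\le(\Lambda+1)\rho_b$. Then $b'$ would be both a child of $a$ and within $4\Lambda\rho_b$ of $u_b$, which is excluded. Hence $c$ controls $\phi_a$ or $\phi_{b'}$.

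*Middle terms.* By Lemma 5(a), replace $1-T_{g'}$, where $g'\in\{a,b\}$, by boundedly many functions $D^{-1}e(u_{g'};D,CD)$ with $6\Lambda\rho_{g'}\le D\le1$. Each of them is bounded by Lemma 2(b).

If $D<6R\rho_j$, then $D$ is comparable to $\rho_j$. By (17) we have $|u_c-u_{g'}|\le D/2$, and (2) shows that $c$ controls the function.

If $D\ge6R\rho_j$, take instead for $J_g$ the least $J$ with $6R\rho_J\le D$. Then $0\le J\le j$, and $\rho_J$ is comparable to $D$. Every node within $2R\rho_J$ of $u_g$ is within $D/2$ of $u_{g'}$, so (2) applies again. □

We can now prove the main result.

**Theorem 1** *There is an absolute constant $r_0$ such that $\beta_{r_0}(Q)=\gamma(Q)$ for every $n$ and every real $n\times n$ matrix $Q\preceq0$ of rank at most three.*

*Proof* Since $\Sigma_{r_0}$ is a closed convex cone, it suffices to show that $\mathbb E[F]\ge0$.

Let $Z_j=\sum\Theta_aG_a$, summed over the nodes of level $j$. Then $Z_0=F$, and $\mathbb E[Z_j]\to0$ by (3). Put

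$$
X_a=G_a-\sum_bP_{ab}G_b-\kappa\rho_a^2\sigma_a,
$$

so that $\pm X_a\preceq C\rho_a^2$. By (3) and (14),

$$
Z_j-Z_{j+1}\succeq\sum_a\Theta_a\big(X_a+\kappa\rho_a^2\sigma_a\big)-C\sum_b\rho_b^2E'_b,
$$

where $a$ has level $j$ and $b$ has level $j+1$.

For a parent $a'$ of $a$, the function $P_{a'a}$ is $\phi_a$ times a factor between $0$ and $1$. Hence (14) and Lemma 4 give

$$
\Theta_aX_a\succeq-C\eta\rho_a^2\sum_{a'\to a}\Theta_{a'}\Gamma_a-C\rho_a^2E'_a .
$$

The ball in Lemma 4 contains the ball of radius $3\Lambda\rho_{a'}$ about $u_{a'}$. We may therefore sum over $j\ge0$ and apply Lemma 6 to obtain

$$
\mathbb E[F]\ge\kappa\,\mathcal S-C\eta(\mathcal S+\mathcal R)-C\mathcal R .
$$

By (15) and Lemma 8,

$$
\mathcal R\le CN^{-2L}(\mathcal S+\mathcal R).
$$

The constants in these two inequalities do not depend on $m$ or $L$. Fix $m$ large, so that $\eta$ is small, and fix $L$ large. Then $\mathbb E[F]\ge\kappa\mathcal S/2\ge0$. All degrees used depend only on these two fixed integers, which determines $r_0$. □

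The theorem gives lower bounds for matrices of any rank.

**Corollary 1** *Suppose that $Q=Q_0+\sum_iQ_i$, where each $Q_i$ with $i\ge1$ is negative semidefinite of rank at most three. Then*

$$
\gamma(Q)\ge\beta_{r_0}(Q)\ge\beta_1(Q_0)+\sum_{i\ge1}\gamma(Q_i).
$$

*In particular, $\beta_{r_0}(Q)\ge\gamma_k+d_k$ for every symmetric $Q$ and every $k\le\min\{3,n-1\}$.*

*Proof* Add the certificates for the summands. For the last statement, take $Q_1=P_k$ and $Q_0=R_k+\lambda_{k+1}I$. □

Thus one semidefinite program is at least as good as the best of all these splittings, and no splitting has to be chosen. One unit of rank can also be exchanged for an arbitrary linear term.

**Corollary 2** *Let $f(x)=x^TQx+b^Tx$, where $Q\preceq0$ has rank at most two. Then $f-\min f\in\Sigma_{r_0}$, the minimum being over $\{-1,1\}^n$.*

*Proof* The form $x^TQx-(Mx_0-b^Tx/(2M))^2$ in $n+1$ variables is negative semidefinite of rank at most three. It attains its minimum with $x_0=1$. Subtract this minimum and set $x_0=1$. By Theorem 1, the resulting function belongs to $\Sigma_{r_0}$. It tends to $f-\min f$ as $M\to\infty$, and $\Sigma_{r_0}$ is closed. □

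## 6 An example of rank four

The following example shows that the rank in Theorem 1 cannot be raised. It is built on the knapsack polynomial studied by Grigoriev [11].

**Example 1** Let $\nu=2^q$. Take variables $z_{j,i}\in\{0,1\}$ for $1\le j\le4$ and $0\le i<\nu$. Put $s_j=\sum_iz_{j,i}$, $s=\sum_js_j$ and

$$
f=(s-\nu)(s-\nu-1)+8\sum_j\sum_{i<i'}(1-z_{j,i})z_{j,i'} .
$$

On the cube, $\min f=0$ and $f\le C\nu^2$. Moreover, $f$ is an affine function minus $\sum_{j<l}(s_j-s_l)^2$, a form of rank three.

Suppose that order $r$ is exact for all negative semidefinite matrices of rank at most four in $4\nu+1$ variables. The proof of Corollary 2 then gives $f=\|p\|^2$ for a vector-valued multilinear polynomial $p$ of degree at most $r$. We show that $r\ge\kappa q$ for large $q$.

There are at least $\nu^3/6$ vectors $\alpha\in\mathbb Z_{\ge0}^4$ with $\sum\alpha_j=\nu-1$. For each of them, set $z_{j,i}=1$ for $i<\alpha_j$, $z_{j,\alpha_j}=\zeta_j$, and $z_{j,i}=0$ for $i>\alpha_j$. Then $f=(|\zeta|-1)(|\zeta|-2)$, where $|\zeta|=\sum\zeta_j$. Write the restriction of $p$ as $\sum_Sp_{\alpha,S}\zeta^S$.

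This restriction vanishes for $|\zeta|=1,2$. Its part of degree at most two is therefore $p_{\alpha,\emptyset}f/2$, which has norm $3\sqrt2$ at $\zeta=(1,1,1,1)$. The whole restriction has norm $\sqrt6$ there. Hence $\|p_{\alpha,S}\|\ge1/5$ for some $S$ with $|S|\ge3$, and

$$
\sum_{|S|\ge3}\sum_\alpha\|p_{\alpha,S}\|^2\ge\nu^3/150. \tag{18}
$$

For an upper bound, fix $S$. If binary digit $b$ of $\alpha_j$ is $1$, let $B_{j,b}$ be the set of $i$ that agree with $\alpha_j$ above position $b$ and have digit $0$ at $b$. Otherwise let $B_{j,b}$ be empty. These sets partition $\{i:i<\alpha_j\}$.

For $\beta\in\mathbb Z_{\ge0}^{4q}$ with sum at most $r$, consider the monomials of $p$ that consist of the $z_{j,\alpha_j}$ for $j\in S$ and exactly $\beta_{j,b}$ variables from each $B_{j,b}$. Let $p_{\alpha,S,\beta}$ be the sum of their coefficients. Then $p_{\alpha,S}=\sum_\beta p_{\alpha,S,\beta}$, with $\binom{4q+r}{r}$ terms.

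Fix $\beta$ and identify variables as follows. If $i$ has digit $0$ at some position $b$ with $\beta_{j,b}>0$, take the highest such $b$. Replace $z_{j,i}$ by a new variable indexed by $j$, $b$ and the digits of $i$ above $b$.

Every nonzero $p_{\alpha,S,\beta}$ is a coefficient of the resulting polynomial. Different $\alpha$ give different monomials, because three coordinates determine $\alpha$. By Parseval's identity, $\sum_\alpha\|p_{\alpha,S,\beta}\|^2$ is at most the maximum of $\|p\|^2$ on the complex unit polydisc.

For a point $z$ of the polydisc, write $2z-1=\xi+\mathrm i\xi'$ with $\xi,\xi'$ real. As a function of $2z-1$, evaluate $p$ at $(\lambda\xi+\lambda'\xi')/6$. Its norm is at most $C\nu$ for $\lambda,\lambda'\in[-1,1]$. Bernstein's inequality states that a polynomial of degree $r$ bounded by $1$ on $[-1,1]$ is bounded by $(|\lambda|+\sqrt{|\lambda|^2+1})^r$ at complex $\lambda$. Applying it in each variable at $(\lambda,\lambda')=(6,6\mathrm i)$ gives $\|p(z)\|\le169^rC\nu$.

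Comparing with (18), we obtain

$$
2^q\le C\binom{4q+r}{r}^2169^{2r}.
$$

This forces $r\ge\kappa q$ for large $q$.

For $Q\preceq0$ of rank at most $k$ we have $\gamma_k=\gamma(Q)$. Corollary 1 and Example 1 thus show that a fixed order of the hierarchy dominates $\gamma_k$ on all instances if and only if $k\le3$.

## 7 Conclusions

Concave binary quadratic programs of rank at most three are solved exactly by one order of the Lasserre hierarchy, uniformly in the dimension and the data. That relaxation dominates the spectral bounds $\gamma_k+d_k$ for $k\le3$, and the corresponding statement fails for $k=4$. The proof gives no practical value for $r_0$, and the least possible value remains open. The square function estimate uses squares in an essential way, so it also remains open whether a fixed level of a linear programming hierarchy is exact at rank three.
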